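# Sharp Approximation Thresholds for Model-Free Equilibrium Learning in Fractional Games and Memoryless Age-of-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average Age of Information (AoI) is a ratio of expectations, and fractional multi-agent reinforcement learning has been proposed to optimize such ratios in mobile edge computing. Its known convergence guarantee is local and requires weak coupling. We determine how close to equilibrium a model-free learner can get with polynomially many samples under arbitrary coupling. The target is a multiplicative approximation of a coarse correlated equilibrium, which is weaker than a Nash equilibrium. For fractional Markov games with $M$ agents, Markov policies, and denominators in a fixed interval $[1,\rho]$, the threshold is exactly $\rho$. Ignoring the denominators achieves every larger factor, while every fixed smaller factor requires $2^{\Omega(M^{1/3})}$ samples. We then study joint updating and offloading under the AoI cost. We assume that delays lie in $[1,\kappa]$, depend only on the current joint action, and are unaffected by a device's own waiting. Joint actions are drawn independently for each task. If a fraction $\eta\ge0$ of the devices may be left unsatisfied, the threshold is $\min\{\kappa^{1/3},\eta^{-1/6},M^{1/8}\}$ up to logarithmic factors. A polynomial-time algorithm attains it, and no polynomial-sample algorithm improves on it, although a constant-factor equilibrium always exists.

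## I. Introduction

### A. Background and Motivations

In mobile edge computing (MEC), a device decides when to generate a task and where to process it. AoI measures how fresh the delivered results are [2]. Its time average is the expected area under the age curve per update cycle, divided by the expected cycle length. Because of this denominator, waiting before the next task can lower the age [3].

Jin *et al.* [1] built a multi-agent reinforcement learning (MARL) framework for such objectives. Following Dinkelbach [4], they replace each ratio $N_m/D_m$ by $N_m-\gamma_mD_m$, solve the resulting sub-game in an inner loop, and update $\boldsymbol\gamma$ in an outer loop. They give conditions for local convergence under weak coupling. Strongly coupled and highly heterogeneous systems are left as future work.

An unconditional guarantee cannot target Nash equilibrium (NE), which needs exponentially many queries even in ordinary games [5]. Ordinary MARL therefore targets *coarse correlated equilibrium* (CCE). A CCE can be learned to any accuracy with polynomially many samples, whatever the coupling [6], [7]. This raises the following question.

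**Key Question.** *Under arbitrary coupling, how close to equilibrium can fractional MARL get with polynomially many samples, in general and for the AoI objective?*

### B. Challenges

*Why does averaging fail?* An ordinary CCE is defined by linear inequalities, so a learner can average over its training trajectory. With a ratio, a rare event can change an agent's numerator substantially. The agent must then change its behavior on many other rounds, which can create a new rare event for someone else.

*How can a lower bound survive a large approximation factor?* Standard reductions make agents copy the coordinates of a fixed point accurately. A large factor forces the intended action only with small probability. The learner can also correlate the errors and spread its output over everything it has seen.

*How can an algorithm stop the chain reaction?* Each correction to the waiting times may change all delays arbitrarily. The algorithm needs a last correction whose side effects have been provided for in advance.

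### C. Solution Approaches and Contributions

Call a policy an $\alpha$-equilibrium if no agent can reduce its cost by more than a factor $\alpha$ by deviating alone. Our contributions are as follows.

- **Exact threshold for fractional MARL (Theorem 1).** For Markov policies and denominators in $[1,\rho]$, polynomially many samples achieve every factor above $\rho$ and no fixed factor below it. The hard games have one state and two actions, and every Dinkelbach sub-game has dominant actions.
- **Tight threshold for memoryless age games (Theorems 2 and 3).** Under Assumptions 1 and 2, with joint actions drawn independently across tasks, the best factor is $\min\{\kappa^{1/3},\eta^{-1/6},M^{1/8}\}$ up to logarithms.
- **An algorithm for arbitrary coupling (Algorithm 1).** In the same model, it terminates in polynomial time and needs no starting point near an equilibrium. It brings 99% of the devices within a factor $O(\log^{1/6}(2\kappa))$ of their best causal response, or all devices within $\tilde O(M^{1/8})$.
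- **A quantile argument for lower bounds (Lemma 1).** Both lower bounds follow from one construction, which pushes an upper quantile of the learner's output along a hidden chain.

These results are worst-case and asymptotic. The hard instances are black-box constructions, not queueing networks.

## II. Literature Review

**Age of Information:** Sun *et al.* [3] found the optimal waiting rule for one source, and Tang *et al.* [8] showed how to learn it. Games among sources have been analyzed for specific queueing and access models [9], [10]. Our guarantees allow unknown and arbitrary coupling.

**RL with Fractional Objectives:** The closest work is [1]. Abdelraouf *et al.* [11] study Dinkelbach dynamics in congestion games with reward-rate objectives. Mannor and Shimkin [12] showed that no-regret strategies need not exist when stage durations vary. Their obstruction uses an adversarial opponent, so it does not restrict centralized training.

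**Complexity of Equilibrium Learning:** Exponential query bounds are known for fixed points [13] and NE [5]. Stationary CCE is PPAD-hard in Markov games [7], [14]. Exponential query bounds also hold for sparse CCE in Markov games [15] and for sparse correlated equilibria in concave games [16]. These bounds concern small additive errors. Ours identify the optimal multiplicative factor and place no bound on the size of the output's support.

**Techniques:** Hiding a chain behind random keys follows the zero-chain method of optimization [17]. Our binary checkpoints resemble those of reversible pebbling [18]. The offloading subroutine is the time-selection method of Blum and Mansour [19]. The termination argument uses a logarithmic potential, in the spirit of [20].

## III. System Model

We consider devices $\mathcal M=\{1,\dots,M\}$, with $M\ge2$, and $N$ edge servers. The letters $c$ and $C$ denote positive absolute constants.

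### A. Device and Delay Model

An action of device $m$ is a pair $a_m=(x_m,z_m)$. The offloading decision is $x_m\in\{0,\dots,N\}$, where $0$ means local processing. The waiting rule $z_m:[1,\kappa]\to[0,\infty)$ is bounded and measurable. After a task with delay $Y_{m,k}$, the device waits $Z_{m,k+1}=z_{m,k+1}(Y_{m,k})$ and sends task $k+1$ to $x_{m,k+1}$. Constant waits and the threshold rules of [3] are special cases.

**Assumption 1 (Memoryless Bounded Delays).** *Given the past and the joint action $\boldsymbol a_k$, the delays $(Y_{m,k})_{m\in\mathcal M}$ follow an unknown law $P(\cdot\mid\boldsymbol a_k)$ on $[1,\kappa]^M$.*

As in the Markov game of [1, Sec. V], tasks with the same index interact. We do not model queue state carried between tasks, or asynchrony in calendar time.

**Assumption 2 (No Self-Blocking).** *The $m$-th marginal of $P(\cdot\mid\boldsymbol a)$ does not depend on $z_m$.*

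All other dependence is unrestricted. We call such a system an *age game*.

### B. Age of Information

Let $X_{m,k}=Y_{m,k}+Z_{m,k+1}$ be the cycle length. As in [1], the average AoI is

$$
\Delta_m=\liminf_{K\to\infty}\frac{\sum_{k=0}^{K}\mathbb E\left[\tfrac12X_{m,k}^2+X_{m,k}Y_{m,k+1}\right]}{\sum_{k=0}^{K}\mathbb E[X_{m,k}]}. \tag{1}
$$

### C. Game Formulation

A *profile* $\sigma$ is a finitely supported distribution over joint actions, sampled independently for every task. Under $\sigma$, (1) becomes

$$
\Delta_m(\sigma)=\frac{\mathbb E[X^2/2+XY']}{\mathbb E[X]},\qquad X=Y+z_m(Y). \tag{2}
$$

Here the previous delay $Y$ has the same law as the current delay $Y'$, and it is independent of the current action and of $Y'$.

A deviating device may use the whole past, but it does not see the current draw. Its waits must have finite second moments. The other devices continue to follow $\sigma$. Let $\Delta_m^*(\sigma)$ be the infimum of (1) over these deviations.

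**Definition 1 (Approximate Equilibrium).** *For $\alpha\ge1$ and $\eta\in[0,1)$, a profile is an $(\alpha,\eta)$-equilibrium if $\Delta_m(\sigma)\le\alpha\Delta_m^*(\sigma)$ for all but at most $\eta M$ devices.*

This is a multiplicative form of CCE. A profile may react to each device's own last delay, but it does not punish deviations.

The learner is centralized, may randomize, and knows $M,N,\kappa$. A *query* submits a joint action and returns one sample of the delays. Our lower bounds allow unlimited computation, and they hold even if a query returns the entire law.

## IV. Threshold for Fractional Multi-Agent RL

We first treat general fractional costs and introduce the construction behind both lower bounds.

### A. Markov Game Formulation

A *fractional Markov game* has $M$ agents, $S$ states, at most $A$ actions per agent, a fixed initial state, and a discount factor $\delta\in(0,1)$. Its costs satisfy $c_{N,m}\in[1,R]$ and $c_{D,m}\in[1,\rho]$. Agent $m$ minimizes

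$$
V_m(\boldsymbol\pi)=\frac{\mathbb E_{\boldsymbol\pi}\sum_k\delta^kc_{N,m}(s_k,\boldsymbol a_k)}{\mathbb E_{\boldsymbol\pi}\sum_k\delta^kc_{D,m}(s_k,\boldsymbol a_k)}.
$$

A *Markov policy* assigns a distribution over joint actions to each step and state. It is an *$\alpha$-equilibrium* if $V_m(\boldsymbol\pi)\le\alpha V_m(\pi_m',\boldsymbol\pi_{-m})$ for every agent $m$ and every policy $\pi'_m$ of that agent. Every stationary NE is a $1$-equilibrium.

A query at $(s,\boldsymbol a)$ returns all costs and a sample of the next state. The sub-game $G_{\boldsymbol\gamma}$ is the ordinary Markov game with costs $c_{N,m}-\gamma_mc_{D,m}$.

### B. Relay Construction

Fix $p\in(0,1]$, integers $n,q\ge1$, and an integer $r\ge32n/p$. Let $L=2^n$. There are two *pools* $h\in\{0,1\}$, each consisting of $r$ rows of $q$ *sites*. Site $j$ emits a signal $y_j\in[0,1]$.

For each pool $h$ and each $u\in\{1,\dots,L\}$, the *key* $\mathcal K_{h,u}$ contains one uniformly random site from every row of that pool. All choices are independent. Define

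$$
\operatorname{sc}_{h,u}(\boldsymbol y)=\sum_{j\in\mathcal K_{h,u}}y_j-\frac2q\sum_{j\in\text{pool }h}y_j .
$$

The vector $\boldsymbol y$ *displays* the key if this score is at least $4n$. The *position* $\operatorname{pos}_h(\boldsymbol y)$ is the largest $u\le L-1$ for which $\mathcal K_{h,u}$ is displayed, or $0$ if there is none. For $0\le t<L$, let

$$
U(t)=\Big(\{t+1\}\cup\{2^i\lfloor t/2^i\rfloor:0\le i<n\}\Big)\setminus\{0\}.
$$

A site $j$ in pool $1-h$ is *alarmed*, written $g_j(\boldsymbol y)=1$, if $j\in\mathcal K_{1-h,u}$ for some $u\in U(\operatorname{pos}_h(\boldsymbol y))$. Otherwise $g_j(\boldsymbol y)=0$.

A site's alarm thus depends only on the other pool. At most a fraction $2n/q$ of each pool is alarmed.

**Lemma 1 (Relay Lemma).** *Suppose an algorithm evaluates $\boldsymbol g$ at fewer than $2^n$ points and outputs a distribution over signal vectors. With probability greater than $5/6$ over the keys and its own randomness, the distribution violates at least one of these conditions:*

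- *(R1) At most $r/8$ sites have both $\mathbb E g_j\ge p/(2n)$ and $\mathbb Ey_j<p$.*
- *(R2) In each pool, the average of $\mathbb Ey_j$ is at most $p/8$.*

The proof is in Appendix A. If only key $t+1$ were alarmed, a learner could spread its output thinly along the explored part of the chain. The binary truncations prevent this. They collect the mass beyond any quantile into $n$ keys, and (R1) amplifies one of those keys enough to move the quantile forward.

### C. Threshold Analysis

**Theorem 1 (Exact Threshold).** *Let $\rho>1$.*

*(a) For every $\epsilon\in(0,1)$, a $(1+\epsilon)\rho$-equilibrium can be learned with probability at least $2/3$ using $\operatorname{poly}(M,S,A,R,1/\epsilon,1/(1-\delta))$ queries.*

*(b) Let $1\le\alpha<\rho$ and $p=(\rho-\alpha)/(2\rho\alpha)$. Suppose that $n=\lfloor c\,(Mp^4/\rho^2)^{1/3}\rfloor\ge1$. For every $\delta$ and every algorithm making fewer than $2^n$ queries, there is a game on which it outputs an $\alpha$-equilibrium with probability less than $1/6$. This game has $S=1$, $A=2$ and $R\le M$. Each denominator depends only on the agent's own action, and each agent has a dominant action in every sub-game $G_{\boldsymbol\gamma}$.*

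The proof is in Appendix B. Part (a) is a direct application of ordinary MARL to the numerators. Part (b) shows that no treatment of the denominators does better in the worst case. For fixed $\rho$, the bound remains superpolynomial even at $\alpha=\rho-M^{-1/5}$.

In these games, one query simulates one exact inner loop. Hence no rule for updating $\boldsymbol\gamma$ can guarantee a fixed factor below $\rho$ after polynomially many outer iterations. This is consistent with the local theorem and the experiments of [1]. It shows that a global guarantee for the fractional method must use additional structure.

## V. Threshold for Age Games

Waiting times are unbounded, so Theorem 1(a) gives no guarantee for AoI. On the other hand, the numerator and denominator of (2) are tied together. This leads to a different threshold.

### A. Moment Reformulation

Let $F_m(\sigma)=\mathbb E_\sigma[Y_m^2]$. Let $F_m^x(\sigma)$ be the same moment when device $m$ always offloads to $x$, and let $F_m^*=\min_xF_m^x$. If $\sigma$ is supported on constant waits, write $H_m=\mathbb E_\sigma[Z_m]$ and $Q_m=\mathbb E_\sigma[Z_m^2]$.

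We call a profile with constant waits *balanced* if $F_m\le2F_m^x$ for all $m$ and $x$. Mixtures of balanced profiles are balanced.

**Lemma 2 (Moment Bounds).** *Every profile satisfies*

$$
\tfrac12\sqrt{F_m^*}\le\Delta_m^*\le2\sqrt{F_m^*}. \tag{3}
$$

*With constant waits, $\Delta_m\le3(F_m+Q_m)/(\mathbb EY_m+H_m)$. Consequently, every balanced profile satisfies*

$$
\frac{\Delta_m}{\Delta_m^*}\le\frac{9\,(F_m+Q_m)}{(\mathbb EY_m+H_m)\sqrt{F_m}}. \tag{4}
$$

**Proposition 1 (Existence).** *Every age game has a $(5,0)$-equilibrium in which the devices randomize independently.*

Both proofs are in Appendix C.

### B. Threshold Analysis

With the convention $1/0=\infty$, define

$$
\Phi=\min\{\kappa^{1/3},\ \eta^{-1/6},\ M^{1/8}\}.
$$

**Theorem 2 (Lower Bound).** *Let $\alpha\ge1$, and suppose that $n=\lfloor c\,(\Phi/\alpha)^2/\log(2\Phi)\rfloor\ge1$. For every $N$ and every algorithm making fewer than $2^n$ queries, there is an age game on which it outputs an $(\alpha,\eta)$-equilibrium with probability less than $1/6$.*

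**Theorem 3 (Upper Bound).** *Let $B=\lfloor M\log_2(4\kappa^2)\rfloor+1$. In every age game, an $(\alpha,\eta)$-equilibrium with*

$$
\alpha=C\min\left\{\kappa^{1/3},\ \Big(\frac{\log(2\kappa)}{\eta}\Big)^{1/6},\ B^{1/8}\log B\right\}
$$

*can be learned with probability at least $2/3$, using $\operatorname{poly}(M,N,\kappa)$ queries and arithmetic operations.*

The proofs are in Appendices D and F. To compare the bounds, let $\Lambda=\log(2M\kappa)$. The factor $O(\Phi\Lambda^{9/8})$ is achievable in polynomial time. As $M\kappa\to\infty$, any factor $1\le\alpha\le\Phi/\Lambda^2$ requires $2^{\Omega(\Lambda^3)}$ queries, which is superpolynomial. All three exponents are therefore optimal.

In the hard games, a longer wait by one device can increase another device's delay. Some effect of this kind is necessary for a growing lower bound.

**Proposition 2 (Monotone Coupling).** *Suppose that in an age game, for every offloading vector, each $\mathbb E[Y_m^2]$ is maximized over constant waits when no device waits. Then a $(51,0)$-equilibrium can be learned with probability at least $2/3$ using $\operatorname{poly}(M,N,\kappa)$ queries.*

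The proof is in Appendix G.

## VI. Model-Free Updating and Offloading Algorithm

The algorithm has an inner loop for offloading and an outer loop for waiting.

### A. Offloading Module

Given a list of waiting vectors, the inner loop learns offloading decisions that are balanced on several parts of the list at once.

**Lemma 3 (Balancing).** *Let $\boldsymbol z^1,\dots,\boldsymbol z^T$ be vectors of constant waits, and let $\zeta\in(0,1)$. Let $\mathcal G$ be a family of subsets of $[T]$ that includes $[T]$, each of size at least $\lambda T$. Suppose that*

$$
T\ge C\kappa^4\lambda^{-2}\log\big(2M(N+1)|\mathcal G|/\zeta\big).
$$

*Then $O(TM(N+1))$ queries and polynomial time suffice to find $\boldsymbol x^1,\dots,\boldsymbol x^T$ and $\boldsymbol f\in[1,\kappa^2]^M$ such that, with probability at least $1-\zeta$:*

1. *For every $G\in\mathcal G$, the profile that plays $(\boldsymbol x^t,\boldsymbol z^t)$ for a uniform $t\in G$ is balanced.*
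2. *The profile $W$ for $G=[T]$ satisfies $F_m(W)\le f_m\le2F_m(W)$ for all $m$.*

The proof is in Appendix E. We write $(W,\boldsymbol f)\leftarrow\operatorname{Balance}(\cdot)$, and we repeat the input list as often as the lemma requires.

### B. Waiting Module

The outer loop has two modes.

- *Plain mode* $(\eta>0)$. Set $\beta=(B/(\eta M))^{1/6}$, $d=0$, and $\xi_m\equiv0$.
- *Masked mode.* Set $\beta=B^{1/8}$ and $d=\lceil\log_2B\rceil$. Take pairwise independent variables $\xi_1,\dots,\xi_M$ with $\Pr[\xi_m=2^i]=2^{-i}$ for $1\le i\le d$, and $\xi_m=0$ otherwise.

In both modes, $\beta\ge1$ and $\mathbb E\xi_m=d$.

The masked variables can be realized on a list of $4^d$ equally likely outcomes. Choose distinct $e_m\in\mathbb F_{2^d}$, draw $u,v\in\mathbb F_{2^d}$ uniformly, and let $\xi_m$ be a suitable fixed function of $ue_m+v$. In masked mode, line 2 below balances the whole list and every sublist $\{\xi_j=2^i\}$. All other calls use $\mathcal G=\{[T]\}$.

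**Algorithm 1: Waiting with a Replay Mixture**

1. Set $b_m=1$ for all $m$, and let $\nu$ be the zero measure on joint actions.
2. $(W_1,\boldsymbol f^{(1)})\leftarrow\operatorname{Balance}\big(Z_m=\beta\sqrt{b_m\xi_m}\big)$.
3. $(W_2,\boldsymbol f^{(2)})\leftarrow\operatorname{Balance}\big(Z_m=\beta(b_m+f_m^{(1)})^{1/2}\big)$.
4. $(W_3,\boldsymbol f^{(3)})\leftarrow\operatorname{Balance}\big(Z_m=\beta(f_m^{(2)})^{1/2}\big)$.
5. Let $\Gamma=\sum_mf_m^{(3)}/b_m$. If $\Gamma>B$, make the following update and return to line 2:
$$\nu\leftarrow\nu+\frac{W_1+W_2+W_3}{\Gamma},\qquad \boldsymbol b\leftarrow\boldsymbol b+\frac{\boldsymbol f^{(1)}+\boldsymbol f^{(2)}+\boldsymbol f^{(3)}}{\Gamma}.$$
6. Let $\mathcal H=\{j:f_j^{(3)}>\beta^6b_j\}$ and $\omega=\nu+W_1+W_2+\beta^{-2}W_3$.
7. In masked mode, add $\beta^{-2}W_1^j$ to $\omega$ for each $j\in\mathcal H$. Here $W_1^j$ is $W_1$ conditioned on $\xi_j=2^{i_j}$, where $i_j=\lfloor\log_2(f_j^{(3)}/(\beta^2b_j))\rfloor$.
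8. Output $\sigma=\omega/|\omega|$, where $|\omega|$ is the total mass.

The exponents have a simple explanation. By (4), the constant wait $\beta\sqrt b$ is $O(\beta)$-optimal for every second moment between $b$ and $\beta^4b$. The replay mixture $\nu$ keeps the true second moment at least a constant multiple of $b$.

A device with a larger second moment needs a long wait on only a fraction $\beta^{-2}$ of its tasks. This damps the side effects of the correction $W_3$ and extends the range to $\beta^6$.

The remaining devices are served by reweighting $W_1$. The side effects of this step are at most $\beta^4\boldsymbol f^{(1)}$, which $W_2$ already covers. This gives $\beta^8$ and ends the chain reaction.

## VII. Conclusion

Without structural assumptions, polynomial-sample fractional MARL cannot improve on the factor obtained by ignoring the denominators. In memoryless age games, the optimal factor is $\min\{\kappa^{1/3},\eta^{-1/6},M^{1/8}\}$ up to logarithms, and a polynomial-time algorithm attains it under arbitrary coupling.

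Three questions remain open. The first is whether Theorem 3 extends to queue state carried between tasks. The second is whether Theorem 2 extends to policies that react to other devices' histories. The third is the exact number of samples needed just below each threshold.

## Appendix A: Proof of Lemma 1

*Step 1: Under (R1) and (R2), the mean vector $\mathbb E\boldsymbol y$ displays a key of index $L$.*

Let $t_h$ be the largest $t\in\{0,\dots,L-1\}$ with $\Pr[\operatorname{pos}_h\ge t]\ge p/2$. Choose $h$ so that $t_h\ge t_{1-h}$. For $0\le i<n$, define

$$
u_i=2^i\big(\lfloor t_h/2^i\rfloor+1\big)\in(t_h,L].
$$

For every position $t\ge t_h$, the set $U(t)$ contains some $u_i$. If $t=t_h$, take $u_0=t+1$. If $t>t_h$, let $i$ be the highest bit in which the two numbers differ. Then $u_i=2^i\lfloor t/2^i\rfloor$.

Hence some $u\in(t_h,L]$ belongs to $U(\operatorname{pos}_h)$ with probability at least $p/(2n)$. Every site of $\mathcal K_{1-h,u}$ is alarmed with at least this probability. By (R1) and (R2),

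$$
\mathbb E\operatorname{sc}_{1-h,u}\ge\frac{7rp}{8}-\frac2q\cdot\frac{rqp}{8}=\frac{5rp}{8}. \tag{5}
$$

The score never exceeds $r$, and $4n\le rp/8$. Therefore

$$
\frac{5rp}{8}\le\frac{rp}{8}+r\Pr[\operatorname{sc}_{1-h,u}\ge4n],
$$

so this key is displayed with probability at least $p/2$. If $u<L$, then $t_{1-h}\ge u>t_h$, contrary to the choice of $h$. Thus $u=L$. The score is linear, so (5) shows that $\mathbb E\boldsymbol y$ displays $\mathcal K_{1-h,L}$.

*Step 2: An unseen key cannot be guessed.*

Fix $\boldsymbol y$. Independence across rows and the bound $e^y\le1+2y$ on $[0,1]$ give

$$
\mathbb E\exp\Big(\sum_{j\in\mathcal K_{h,u}}y_j\Big)\le\prod_{\text{rows}}\Big(1+\frac2q\sum_{j\in\text{row}}y_j\Big)\le\exp\Big(\frac2q\sum_{j\in\text{pool }h}y_j\Big),
$$

where the expectation is over the key. By Markov's inequality, $\boldsymbol y$ displays the key with probability at most $e^{-4n}$.

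*Step 3: Each query advances by at most one index.*

Fix the algorithm's random choices. We may assume that it makes exactly $L-1$ queries $\boldsymbol y^1,\dots,\boldsymbol y^{L-1}$. Let $\boldsymbol y^L$ be the mean of its output.

Run it against a modified oracle that, at query $k$, computes positions using only keys of index below $k$. Since $\max U(t)=t+1$, the $k$-th answer depends only on keys of index at most $k$. Thus $\boldsymbol y^k$ is independent of all keys of index at least $k$.

By Step 2, the probability that some $\boldsymbol y^k$ displays a key of index at least $k$ is at most $2L^2e^{-4n}<1/6$. Outside this event, the modified and true runs coincide, and $\boldsymbol y^L$ displays no key of index $L$. Step 1 completes the proof. ∎

## Appendix B: Proof of Theorem 1

*Part (a).* We use the following result of [7, Theorem 4.2]. In an ordinary discounted Markov game with costs in $[-1,1]$, one can learn, with probability at least $2/3$, a possibly nonstationary Markov policy from which no agent can improve its normalized discounted cost by more than $\epsilon'$. This takes $\operatorname{poly}(M,S,A,1/\epsilon',1/(1-\delta))$ samples.

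Apply it to the costs $c_{N,m}/R$ with $\epsilon'=\epsilon/R$. Let $\bar N_m\ge1$ and $\bar D_m\in[1,\rho]$ be the numerator and denominator of $V_m$, each multiplied by $1-\delta$. For every unilateral deviation $\boldsymbol\pi'$ of agent $m$,

$$
V_m(\boldsymbol\pi)\le\bar N_m(\boldsymbol\pi)\le(1+\epsilon)\bar N_m(\boldsymbol\pi')\le(1+\epsilon)\rho\,V_m(\boldsymbol\pi').
$$

*Part (b).* Note that $0<p<1/2$. Set

$$
u=\frac{16\rho^2}{p},\qquad v=\frac{2nu}{p^2},\qquad q=\lceil2nv\rceil,\qquad r=\lceil32n/p\rceil.
$$

The relay has $2rq=O(n^3\rho^2/p^4)$ sites, which is at most $M$ when $c$ is small enough. Make each site an agent with action $y_j\in\{0,1\}$ and costs

$$
c_{N,j}=1+uy_j+vg_j(\boldsymbol y),\qquad c_{D,j}=1+(\rho-1)y_j .
$$

Any remaining agents have both costs equal to $1$. We have $1+u+v\le2rq\le M$. Since $g_j$ does not depend on $y_j$, the sign of $u-\gamma_j(\rho-1)$ determines a dominant action in $G_{\boldsymbol\gamma}$. One evaluation of $\boldsymbol g$ answers one query.

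Let $(\sigma_k)_{k\ge0}$ be an $\alpha$-equilibrium, and set $\sigma=(1-\delta)\sum_k\delta^k\sigma_k$. Write $\bar y_j=\mathbb E_\sigma y_j$ and $\bar g_j=\mathbb E_\sigma g_j$. The two constant deviations give

$$
\frac{1+u\bar y_j+v\bar g_j}{1+(\rho-1)\bar y_j}\le\alpha\min\Big\{1+v\bar g_j,\ \frac{1+u+v\bar g_j}{\rho}\Big\}. \tag{6}
$$

The first bound in (6) implies $\bar y_j\le\rho^2(1+v\bar g_j)/u$. The average of $v\bar g_j$ over a pool is at most $2nv/q\le1$. Hence the average of $\bar y_j$ is at most $2\rho^2/u=p/8$, which is (R2).

If $\bar g_j\ge p/(2n)$, then $u\le pv\bar g_j$. The second bound in (6) then gives

$$
\rho/\alpha\le(1+p)\big(1+(\rho-1)\bar y_j\big).
$$

If $\bar y_j<p$, the right side would be less than $1+2\rho p=\rho/\alpha$. Thus (R1) holds as well.

By Lemma 1, the algorithm succeeds with probability less than $1/6$ on the random game. The same is therefore true for some fixed choice of keys. ∎

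## Appendix C: Proofs of Lemma 2 and Proposition 1

We omit the index $m$.

*Proof of Lemma 2.* Under any deviation, the other devices' current actions are independent of the past and of the deviator's choice. Assumptions 1 and 2 therefore give $\mathbb EX_k^2\ge\mathbb EY_k^2\ge F^*$. By the Cauchy–Schwarz inequality, each ratio in (1) is at least

$$
\frac12\Big(\frac1{K+1}\sum_{k=0}^K\mathbb EX_k^2\Big)^{1/2}\ge\frac12\sqrt{F^*}.
$$

For the upper bound, use an offloading decision attaining $F^*$ and the constant wait $z=\sqrt{F^*}$. Let $\mu\le z$ be the resulting mean delay. The AoI equals

$$
\frac{2z^2+2z\mu}{2(z+\mu)}+\mu=z+\mu\le2\sqrt{F^*}.
$$

This proves (3). Next, $X^2/2+XY'\le2Y^2+2Z^2+Y'^2/2$, so the numerator of (2) is at most $3(F+Q)$. For a balanced profile, (3) gives $\Delta^*\ge\sqrt{F/8}$. Since $3\sqrt8<9$, we obtain (4). ∎

*Proof of Proposition 1.* Consider an auxiliary finite game. Each device chooses $x$ and a constant wait $z\in\{1,2,4,\dots,2^{\lceil\log_2\kappa\rceil}\}$, and pays $z+\mathbb E[Y^2\mid\boldsymbol a]/z$. Take a mixed NE.

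By Assumption 2, every action in a device's support has $F^x=F^*$. Comparing $z$ with $z/2$ and $2z$ gives $F^*/2\le z^2\le2F^*$. At the ends of the grid, the missing comparison follows from $1\le F^*\le\kappa^2$.

Let $\mu=\mathbb EY$. Given the device's current action,

$$
\frac{\mathbb E[X^2\mid x,z]}{2\,\mathbb E[X\mid x,z]}=\frac{(F^*+z^2)+2z\mu}{2z+2\mu}\le\max\Big\{\frac{F^*+z^2}{2z},\,z\Big\}\le\sqrt{2F^*}.
$$

Also, $X$ and $Y'$ are conditionally independent, and $\mathbb E[Y'\mid x,z]\le\sqrt{F^*}$. Hence $\Delta\le(1+\sqrt2)\sqrt{F^*}\le5\Delta^*$. ∎

## Appendix D: Proof of Theorem 2

*Parameters.* Set

$$
p=\frac1{288\alpha^2},\qquad \ell=\Big\lceil\log_2\frac{2n}p\Big\rceil,\qquad v=\Big(\frac{16\ell}p\Big)^2,\qquad \theta=12\alpha\sqrt v,
$$

$$
\kappa_0=\sqrt{2nv/p},\qquad q=\lceil2n\kappa_0^2\rceil,\qquad r=\Big\lfloor\frac M{2q\ell}\Big\rfloor .
$$

Then $\kappa_0=2\sqrt n\,\theta>\theta$ and $q\ge2/p$. We need

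$$
\kappa_0\le\kappa,\qquad r\ge32n/p,\qquad \eta M\le r/8. \tag{7}
$$

We have $\kappa_0^2=O(\alpha^6n\ell^2)$ and $q\ell=O(\alpha^6n^2\ell^3)$. Thus (7) follows from

$$
\min\{\kappa^2,1/\eta\}\ge C\alpha^6(n\ell)^3\qquad\text{and}\qquad M\ge C\alpha^8(n\ell)^3 .
$$

For small $c$, the definition of $n$ gives $n\alpha^2\le\Phi^2$. Hence $\alpha\le\Phi$, $\ell=O(\log(2\Phi))$, and $n\ell=O(c\,\Phi^2/\alpha^2)$. Since $\Phi^6\le\min\{\kappa^2,1/\eta\}$ and $\Phi^8\le M$, both requirements hold when $c$ is small enough.

*The game.* Assign $\ell$ devices $(j,1),\dots,(j,\ell)$ to each site $j$. Any remaining devices always have delay $1$. The signal of site $j$ is

$$
y_j=\min\Big\{1,\ \frac1\theta\sum_{i=1}^\ell\big(1+z_{j,i}(1)\big)\Big\}.
$$

Independently across devices, device $(j,i)$ has delay $\kappa_0$ with probability $2^{-i}g_j(\boldsymbol y)$, and delay $1$ otherwise. Offloading has no effect. Assumptions 1 and 2 hold, and one evaluation of $\boldsymbol g$ answers one query.

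Let $\sigma$ be an $(\alpha,\eta)$-equilibrium. Call a site *good* if all its devices satisfy the equilibrium inequality. By (7), at most $r/8$ sites are not good. Every device has $F^*=F$. For a device at a good site, (2) and (3) therefore give

$$
\mathbb EX\le\frac{\mathbb EX^2}{\mathbb EX}\le2\Delta\le4\alpha\sqrt F. \tag{8}
$$

*Condition (R1).* Suppose that $j$ is good and $\mathbb Eg_j\ge p/(2n)$. By the choice of $\ell$, some $i\in\{1,\dots,\ell\}$ satisfies

$$
\frac p{4n}\le2^{-i}\,\mathbb Eg_j\le\frac p{2n}.
$$

Device $(j,i)$ then has $v/2\le F\le1+v\le2v$. By (8), $\mathbb EX^2\le(\theta/2)\mathbb EX$. Since $\mathbb EX^2\ge F$,

$$
\mathbb E\big[X\mathbf 1\{X\le\theta\}\big]\ge\mathbb EX-\frac{\mathbb EX^2}\theta\ge\frac{\mathbb EX^2}\theta\ge\frac v{2\theta}.
$$

If $X\le\theta$, the previous delay must be $1$, because $\kappa_0>\theta$. In that case $X=1+z_{j,i}(1)\le\theta y_j$. Hence $\mathbb Ey_j\ge v/(2\theta^2)=p$.

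*Condition (R2).* The previous delay equals $1$ with probability at least $1/2$, independently of the current waiting rule. At a good site, (8) gives

$$
\mathbb E[1+z_{j,i}(1)]\le2\,\mathbb EX\le8\alpha\sqrt{1+\kappa_0^2\,\mathbb Eg_j}.
$$

The average of $\kappa_0^2\,\mathbb Eg_j$ over a pool is at most $1$. By Jensen's inequality, good sites contribute at most

$$
\frac{8\sqrt2\,\alpha\ell}{\theta}\le\frac\ell{\sqrt v}=\frac p{16}
$$

to the pool average of $\mathbb Ey_j$. The other sites contribute at most $(r/8)/(rq)\le p/16$.

Thus every $(\alpha,\eta)$-equilibrium induces a signal distribution satisfying (R1) and (R2). Lemma 1 and averaging over the keys complete the proof. ∎

## Appendix E: Proof of Lemma 3

Let $J=|\mathcal G|(N+1)$ and $\tau=\sqrt{\log(2J)/T}\le1$. Each device keeps weights $w_t(G,x)$, initially equal to $1$. In round $t$, the devices independently draw their offloading decisions, each from its own distribution

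$$
p_t(x)\propto\sum_{G\ni t}w_t(G,x).
$$

Fix a device $m$. For each $x$, query the joint action $((x,\boldsymbol x_{-m}^t),\boldsymbol z^t)$. Let $\hat l_t(x)\in[0,1]$ be the observed value of $Y_m^2/\kappa^2$, and let $l_t(x)$ be its mean at that joint action. Define

$$
\hat r_t(x)=\langle p_t,\hat l_t\rangle-\hat l_t(x),
$$

and multiply $w_t(G,x)$ by $e^{\tau\hat r_t(x)}$ for every $G\ni t$.

The choice of $p_t$ gives $\sum_{G\ni t}\sum_xw_t(G,x)\hat r_t(x)=0$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the total weight grows by a factor of at most $1+\tau^2$ per round. For all $G$ and $x$, it follows that

$$
\sum_{t\in G}\hat r_t(x)\le\frac{\log J}\tau+\tau T\le2\sqrt{T\log(2J)}.
$$

The variables $l_t(x_m^t)-l_t(x)-\hat r_t(x)$ are martingale differences bounded by $2$ in absolute value. By Azuma's inequality and a union bound, with probability at least $1-\zeta/2$,

$$
\sum_{t\in G}\big(l_t(x_m^t)-l_t(x)\big)\le O\Big(\sqrt{T\log(2MJ/\zeta)}\Big)\le\frac{\lambda T}{\kappa^2}
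$$

for all $m$, $G$ and $x$. The profile for $G$ therefore satisfies $F_m\le F_m^x+1\le2F_m^x$.

Finally, query each $(\boldsymbol x^t,\boldsymbol z^t)$ once more. By Hoeffding's inequality, with probability at least $1-\zeta/2$, every empirical second moment $\hat F_m$ is within $1/3$ of $F_m(W)$. Since $F_m(W)\ge1$, the value $f_m=\min\{\hat F_m+1/3,\kappa^2\}$ has the required properties. ∎

## Appendix F: Proof of Theorem 3

We achieve each of the three bounds separately. The learner runs the procedure with the smallest bound.

*Fixed waiting.* Let every device wait $z=\kappa^{1/3}$, and apply Lemma 3. Since $\mathbb EY\ge F/\kappa$ and $F\ge1$, inequality (4) gives

$$
\frac\Delta{\Delta^*}\le9\Big(\frac{\sqrt F}{F/\kappa+z}+z\Big)\le9\Big(\frac12\sqrt{\frac\kappa z}+z\Big)\le14\kappa^{1/3}.
$$

The other two bounds come from Algorithm 1.

*Step 1: Termination.* Each update multiplies $\prod_mb_m$ by at least

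$$
1+\sum_m\frac{f_m^{(3)}}{\Gamma b_m}=2,
$$

and it increases each $b_m$ by at most $3\kappa^2/B$. After $B$ updates we would have $2^B\le(4\kappa^2)^M$, contrary to the definition of $B$. Hence there are fewer than $B$ updates, and their weights $1/\Gamma$ sum to at most $1$.

There are at most $3B$ calls to Lemma 3, each with $\lambda\ge1/(2B)$ and $|\mathcal G|\le Md+1$. Take $\zeta=1/(9B)$. The total cost is polynomial, and all calls succeed with probability at least $2/3$. We assume this event from now on.

*Step 2: The replay mixture.* Extend $F_m$, $H_m$ and $Q_m$ linearly to finite measures. At termination,

$$
|\nu|\le3,\qquad \frac{b_m-1}2\le F_m(\nu)\le b_m,\qquad Q_m(\nu)\le(d+2)\beta^2b_m. \tag{9}
$$

The first two statements follow from the update rule and Lemma 3. For the third, an update made at the current value $b_m'\le b_m$ increases $Q_m(\nu)$ by

$$
\frac{\beta^2}\Gamma\Big((d+1)b_m'+f_m^{(1)}+f_m^{(2)}\Big).
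$$

Summing over updates, and using $\sum1/\Gamma\le1$ and $\sum(f_m^{(1)}+f_m^{(2)})/\Gamma\le b_m$, gives the claim.

*Step 3: The set $\mathcal H$.* At termination $\Gamma\le B$, so $|\mathcal H|\le B/\beta^6$. In plain mode this bound equals $\eta M$, and the devices in $\mathcal H$ are the permitted exceptions.

In masked mode, $B\ge5$, and each $j\in\mathcal H$ has $2\le\beta^4<f_j^{(3)}/(\beta^2b_j)\le B$. Hence $1\le i_j\le d$, and $W_1^j$ is well defined and balanced. Moreover,

$$
|\mathcal H|\le\beta^2,\qquad\sum_{j\in\mathcal H}2^{i_j}\le\Gamma/\beta^2\le\beta^6.
$$

The event defining $W_1^j$ has probability $2^{-i_j}$, so $F_m(W_1^j)\le2^{i_j}F_m(W_1)$. For every device $m$, this gives

$$
\beta^{-2}\sum_{j\in\mathcal H}F_m(W_1^j)\le\beta^4f_m^{(1)}. \tag{10}
$$

In both modes, $2\le|\omega|\le7$, and the output $\sigma$ is balanced.

*Step 4: The guarantee.* Fix any device $m$ in masked mode, or any $m\notin\mathcal H$ in plain mode. Write $F,H,Q$ for its moments under $\omega$, and set

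$$
u=b_m+f_m^{(1)},\qquad v=f_m^{(2)},\qquad w=f_m^{(3)}/\beta^2.
$$

By (9), (10) and Lemma 3,

$$
u+v+w\le2F+1\le3F,\qquad F\le2\beta^4u+v+w. \tag{11}
$$

We next bound $H$ from below. The component $W_2$ gives $H\ge\beta\sqrt u$, and $\beta^{-2}W_3$ gives $H\ge\sqrt v/\beta$. If $m\notin\mathcal H$, then $w\le\beta^4u$. If $m\in\mathcal H$, then $b_m2^{i_m}\ge w/2$, so $\beta^{-2}W_1^m$ gives $H\ge\sqrt{w/2}/\beta$. In every case,

$$
\beta^4u\le\beta^2H^2,\qquad v\le\beta^2H^2,\qquad w\le2\beta^2H^2. \tag{12}
$$

Combining (11) and (12), we obtain $\sqrt F\le\sqrt5\,\beta H$.

The contributions to $Q$ are bounded as follows. The last two rows occur only in masked mode, and the first of them uses pairwise independence.

| Component of $\omega$ | Contribution to $Q$, at most |
|---|---|
| $\nu$ | $(d+2)\beta^2b_m$ |
| $W_1$ | $d\beta^2b_m$ |
| $W_2$ | $\beta^2u$ |
| $\beta^{-2}W_3$ | $v$ |
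| $\beta^{-2}\sum_{j\in\mathcal H\setminus\{m\}}W_1^j$ | $d\beta^2b_m$ |
| $\beta^{-2}W_1^m$, if $m\in\mathcal H$ | $w$ |

Thus $Q\le(3d+3)\beta^2u+v+w$. By (11) and (12), each of $\beta^2u$, $v$ and $w/\sqrt2$ is at most $\beta H\sqrt{3F}$. Hence $Q\le(3d+6)\beta H\sqrt{3F}$.

Applying (4) to $\sigma=\omega/|\omega|$ gives

$$
\frac{\Delta_m(\sigma)}{\Delta_m^*(\sigma)}\le9\sqrt{|\omega|}\,\frac{F+Q}{H\sqrt F}\le9\sqrt7\Big(\sqrt5+\sqrt3\,(3d+6)\Big)\beta .
$$

In plain mode, this is $O\big((\log(2\kappa)/\eta)^{1/6}\big)$. In masked mode, it is $O(B^{1/8}\log B)$. ∎

## Appendix G: Proof of Proposition 2

Apply Lemma 3 with zero waits to obtain $(W,\boldsymbol f)$. Let $W'$ use the same distribution of offloading vectors, with waits $Z_m=\sqrt{f_m}$. Output $\sigma=(W+W')/2$.

By hypothesis, $F_m(\sigma)\le F_m(W)\le f_m$. Also, $Q_m=f_m/2$ and $H_m=\sqrt{f_m}/2$. Lemma 2 gives $\Delta_m\le9\sqrt{f_m}$.

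On the other hand, $F_m^*(\sigma)\ge F_m^*(W)/2\ge f_m/8$. By (3), $\Delta_m^*\ge\sqrt{f_m/32}$. The ratio is at most $9\sqrt{32}<51$. ∎
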